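# Optimality of bounded-storage level methods for convex minimization and variational inequalities in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's proximal level methods solve convex programs, saddle-point problems and monotone variational inequalities with one efficiency estimate, while storing only two cuts. We ask whether this generality and economy come free of charge only in the Euclidean norm. We show that on the unit ball of every norm they cost nothing in the exponent of the rate. If, for some $q\ge2$ and a single $k$, a randomized minimization method beats the error $(k+1)^{-1/q}$ in $k$ calls, then a two-cut level method solves all these problems with error $O(n^{-1/q})$ in $n$ calls, with a constant independent of the norm and the dimension. This determines the complexity exponent of Lipschitz convex minimization in every infinite-dimensional Banach space. For arbitrary feasible sets, we convert any deterministic minimization method into one for variational inequalities at nearly quadratic cost.

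## 1 Introduction

We compare the oracle complexity of the convex program

$$f^*=\min\{f(x):x\in S\}\tag{1.1}$$

with that of the variational inequality

$$\text{find}\quad x^*\in S\quad\text{such that}\quad\langle\Psi(x),x-x^*\rangle\ge0\quad\forall x\in S.\tag{1.2}$$

Here $\mathbb R^N$ carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and their unit balls are $B$ and $B_*$. The set $S$ is compact and convex, with diameter $D>0$. The function $f$ is convex and 1-Lipschitz on $\mathbb R^N$, and $\Psi:S\to B_*$ is monotone. A call at $x\in S$ returns $f(x)$ and a subgradient $g_f(x)$, or $\Psi(x)$, respectively. The error of an answer $\hat x\in S$ is $f(\hat x)-f^*$, or $\sup_{x\in S}\langle\Psi(x),\hat x-x\rangle$.

Let $e_{\min}(k)$ and $e_{\rm vi}(k)$ be the best worst-case errors of deterministic methods that make at most $k$ calls. Let $e_{\rm ran}(k)$ be the best worst-case expected error of randomized methods for (1.1). Storage and arithmetic are unrestricted.

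The level approach of [LNN95, Kiw92] can treat both problems with one device. At trial points $x^j\in S$ it receives vectors $g^j\in B_*$, forms the cuts $f^j=\langle g^j,\cdot-x^j\rangle$, and drives down the gap

$$\Delta^k=-\min_{x\in S}\max_{j=1:k}f^j(x).\tag{1.3}$$

The analysis of Algorithm 7.2 in [Kiw92] bounds this gap for arbitrary $g^j\in B_*$. Accordingly, let $e_{\rm cut}(k)$ be the best bound on the gap that can be guaranteed with at most $k$ calls when the $g^j$ are chosen by an adversary. Then

$$e_{\rm ran}(k)\le e_{\min}(k)\le e_{\rm cut}(k),\qquad e_{\rm vi}(k)\le e_{\rm cut}(k).\tag{1.4}$$

Indeed, in (1.1) the best trial point has error at most $\Delta^k$. In (1.2) the same holds for a convex combination of the trial points [Kiw92, Lemma 7.1]. The gap also bounds the errors of saddle-point and functionally constrained problems; see [NOR10].

For Euclidean balls of large dimension, all four quantities have order $k^{-1/2}$, and [Kiw92] attains this order with two stored cuts. We ask whether this coincidence survives in other norms. A method for (1.1) has advantages that (1.3) ignores: it sees values, and it knows that no later linearization can exceed an earlier value. It may also remember everything and randomize. Can these advantages improve the rate?

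Our main result is that, for $S=B$, any $q\ge2$, $k\ge1$ and $0<\gamma<1$,

$$e_{\rm ran}(k)<(1-\gamma)(k+1)^{-1/q}\quad\Rightarrow\quad e_{\rm cut}(n+1)\le144\gamma^{-2}(k+1)^2\,n^{-1/q}\quad\forall n\ge1,\tag{1.5}$$

and that a two-cut level method attains the bound on the right. It follows that every class of normed spaces of unbounded dimension has an exponent $q^*\in[2,\infty]$ such that, in the worst case over the class,

$$(k+1)^{-1/q^*}\le e_{\rm ran}(k)\le e_{\rm cut}(k)\le k^{-1/q^*+o(1)},\qquad e_{\rm vi}(k)=k^{-1/q^*+o(1)}.\tag{1.6}$$

For an arbitrary $S$, we prove that $e_{\min}(k)<\epsilon\le D$ implies $e_{\rm cut}(n)\le3\epsilon$ with $n=O(k^2\ln(2kD/\epsilon))$.

The complexity of (1.1) on $\ell_q$ balls is classical [NYu83]; see [Nem94, DiG20] for parallel and randomized methods. For general norms, the closest work is that of Srebro, Sridharan and Tewari. They showed that the martingale type of the dual norm governs online optimization, and that mirror descent is nearly optimal there [SrT10, SST11]. Those lower bounds change the function at every call, so they do not apply to (1.1).

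For a fixed objective, the best general lower bound we know of is the fat-shattering dimension [SrS12, Sri12], which is governed by Rademacher type. It matches the upper bound when the two types agree, as they do in UMD spaces, but in general they differ. For norms derived from a space of James [Jam78], it gives errors of order only $k^{-1/2}$, whereas (1.6) shows that the true error is 1 for every $k$. Thus the new part of (1.6) is the lower bound. The upper bound, which we prove for completeness, combines ideas of [Pis75, SST11] with those of [Kiw92, BeN05].

The case $S\ne B$ has recently been treated by bundle and level techniques for $\ell_p$ balls with $\ell_q$ norms [BGM26, MaG26]. Our last result applies to all sets and norms.

The level method is stated in §2 and analyzed in §3. The lower bound is proved in §4, and (1.5)–(1.6) are derived in §5. General feasible sets are the subject of §6.

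Throughout, $2\le q<\infty$, $p=q/(q-1)$, and $|\cdot|_p$ is the $\ell_p$ norm. We write $1{:}k$ for $1,\dots,k$ and co for the convex hull. Martingales are defined on finite probability spaces, and $\mathbb E_j$ denotes conditional expectation at time $j$.

## 2 The two-cut level algorithm

For $\lambda\in\mathbb R^n_+$, a *$\lambda$-sequence* is a martingale difference sequence $d_1,\dots,d_n$ in $\mathbb R^N$ with $\|d_j\|_*\le\lambda_j$. Let $A_q$ be the least constant such that

$$\mathbb E\Big\|\sum_jd_j\Big\|_*\le A_q|\lambda|_p\tag{2.1}$$

for all $n$, all $\lambda$ and all $\lambda$-sequences. It is finite, since $\|\cdot\|_*$ is equivalent to the Euclidean norm and $|\lambda|_2\le|\lambda|_p$. It is at least 1 and nonincreasing in $q$.

We first construct a replacement for the squared Euclidean distance. The construction is a single-scale version of Pisier's renorming [Pis75].

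**Lemma 2.1.** *Let $n\ge1$ and $\delta=A_qn^{-1/q}$. There is a lower semicontinuous convex function $\omega:B\to[-n\delta,0]$ such that*

$$\omega(x)+\omega(y)-2\omega\big((x+y)/2\big)\ge\|x-y\|-2\delta\quad\forall x,y\in B.\tag{2.2}$$

**Proof.** Let

$$U(s)=\sup\mathbb E\Big(\Big\|s+\sum_{j\le\nu}d_j\Big\|_*-\delta\nu\Big),$$

where the supremum is over finite martingale difference sequences in $B_*$ and their stopping times $\nu\ge0$. Divide a stopped sequence into blocks of length $n$. By (2.1), applied conditionally, the sum of the block that starts after time $in$ has expected norm at most $A_qn^{1/p}\,\mathbb P(\nu>in)=n\delta\,\mathbb P(\nu>in)$. Summing over $i\ge0$ gives at most $n\delta+\delta\,\mathbb E\nu$. Hence

$$\|s\|_*\le U(s)\le\|s\|_*+n\delta.$$

Starting with a step $\pm d$ and continuing almost optimally from each outcome shows that

$$U(s+d)+U(s-d)\le2U(s)+2\delta\quad\forall d\in B_*.$$

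Put $\omega(x)=\sup_s\{\langle s,x\rangle-U(s)\}$. The bounds on $U$ give $-n\delta\le\omega\le0$ on $B$. Choose $d\in B_*$ with $\langle d,x-y\rangle=\|x-y\|$. For every $s$,

$$\begin{aligned}\omega(x)+\omega(y)&\ge\langle s+d,x\rangle+\langle s-d,y\rangle-U(s+d)-U(s-d)\\&\ge\langle s,x+y\rangle-2U(s)+\|x-y\|-2\delta.\end{aligned}$$

Taking the supremum over $s$ yields (2.2). □

**Algorithm 2.2** (for $S=B$)

**Step 0** (*Initialization*). Given $n\ge1$, take $\delta$ and $\omega$ from Lemma 2.1. Set $f_{\rm lev}=-3\delta$ and $k=1$. Let $x^1$ minimize $\omega$ on $B$.

**Step 1** (*Oracle call*). Obtain $g^k$ at $x^k$. Set $\check f^k=\max\{\tilde f^{k-1},f^k\}$, where $\tilde f^0=f^1$.

**Step 2** (*Stopping test*). If $\min_B\check f^k\ge f_{\rm lev}$, stop.

**Step 3** (*Projection*). Let $x^{k+1}$ minimize $\omega$ on $\{x\in B:\check f^k(x)\le f_{\rm lev}\}$, and find Lagrange multipliers for the two affine constraints.

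**Step 4** (*Aggregation*). Let $\tilde f^k$ be the convex combination of $\tilde f^{k-1}$ and $f^k$ with weights proportional to these multipliers, or $f^k$ if both vanish. Replace $k$ by $k+1$ and return to Step 1.

This is one group of iterations of the aggregate version of [Kiw92, Algorithm 7.2], with a non-Euclidean prox-function as in [BeN05]. The multipliers exist because failure of the test at Step 2 is Slater's condition. For (1.1), one also stores the best trial point. For (1.2), one aggregates the trial points along with the cuts, as in [Kiw92, Lemma 7.3].

The function $\omega$ depends only on the norm, $q$ and $n$. We count oracle calls and make no claim about the cost of computing $\omega$.

## 3 Convergence

Each projection raises the prox-function by a fixed amount.

**Lemma 3.1.** *If Step 3 is executed at iteration $k$, then $\omega(x^{k+1})\ge\omega(x^k)+\delta$.*

**Proof.** Let $C=B$ if $k=1$, and $C=\{x\in B:\tilde f^{k-1}(x)\le f_{\rm lev}\}$ otherwise. By Step 0 or the Kuhn–Tucker conditions of the preceding projection, $x^k$ minimizes $\omega$ on $C$. Since $x^{k+1}\in C$, we have $\omega((x^k+x^{k+1})/2)\ge\omega(x^k)$. Thus (2.2) gives

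$$\omega(x^{k+1})-\omega(x^k)\ge\|x^{k+1}-x^k\|-2\delta.$$

Finally, $\|x^{k+1}-x^k\|\ge-f^k(x^{k+1})\ge3\delta$. □

**Theorem 3.2.** *Algorithm 2.2 stops after at most $n+1$ calls, with $\Delta^k\le3A_qn^{-1/q}$.*

**Proof.** The range of $\omega$ has length at most $n\delta$, so Step 3 is executed at most $n$ times. At termination, $\max_{j=1:k}f^j\ge\check f^k\ge-3\delta$ on $B$. □

## 4 A lower bound for minimization

In this section $S=B$ and $A=A_q$. We show that a large $A$ forces the existence of a hard objective.

The idea is to cut a nearly extremal sequence for (2.1) into blocks. Each block sum has norm at most about $A$, while its pairing with any point of $B$ chosen in advance is of order 1. The normalized sums are therefore almost invisible to earlier calls. Extremality will force one point of $B$ to have a large pairing with all of them. Splitting an extremal sequence is an idea familiar from the Maurey–Pisier theorem [MaP76], although here the space need not contain a copy of any $\ell_q^T$.

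The norm of a martingale need not concentrate about its mean. We need only the following one-sided estimate; see [RaS17] for related tail bounds.

**Lemma 4.1.** *For every $\lambda$-sequence there is a real random variable $Z$ such that*

$$\Big\|\sum_jd_j\Big\|_*\le A|\lambda|_p+Z,\qquad\mathbb EZ^2\le|\lambda|_2^2.$$

**Proof.** Let $V_j(s)=\sup\mathbb E\|s+\sum_{i>j}d_i'\|_*$, where the supremum is over all $(\lambda_{j+1},\dots,\lambda_n)$-sequences. Each $V_j$ is 1-Lipschitz for $\|\cdot\|_*$. Moreover, $V_n=\|\cdot\|_*$ and $V_0(0)\le A|\lambda|_p$.

Put $s_j=\sum_{i\le j}d_i$. Attaching an almost optimal continuation to each value of $d_j$ shows that $\mathbb E_{j-1}V_j(s_j)\le V_{j-1}(s_{j-1})$. Hence the martingale differences $\xi_j=V_j(s_j)-\mathbb E_{j-1}V_j(s_j)$ satisfy

$$V_j(s_j)\le V_{j-1}(s_{j-1})+\xi_j,\qquad\mathbb E_{j-1}\xi_j^2\le\mathbb E_{j-1}\big(V_j(s_j)-V_j(s_{j-1})\big)^2\le\lambda_j^2.$$

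Take $Z=\sum_j\xi_j$. □

**Lemma 4.2.** *Let $T\ge2$ be an integer and $0<\beta<1$. There are finitely valued random vectors $h^1,\dots,h^T\in B_*$ such that*

$$\mathbb P\big(|\langle h^t,x\rangle|\ge r\mid h^1,\dots,h^{t-1}\big)\le2e^{-A^2r^2/2}\quad\forall x\in B,\ r>0,\ t=1{:}T,\tag{4.1a}$$

$$\mathbb E\max_{x\in B}\min_{t=1:T}\langle h^t,x\rangle\ge(1-\beta)T^{-1/q}-\frac{3T}{\beta A}.\tag{4.1b}$$

**Proof.** (i) Let $\rho=(T-1)^{1/q}T^{1/p}$, so that $\rho<T$. By the minimality of $A$ and scaling, there is a $\lambda$-sequence with all $\lambda_j>0$, $|\lambda|_p^p=T$ and

$$\mathbb E\Big\|\sum_jd_j\Big\|_*\ge AT^{1/p}-(T-\rho).$$

Put $\sigma_j=\sum_{i\le j}\lambda_i^p$, and define consecutive, possibly empty, blocks and their sums by

$$J_t=\{j:t-1\le\sigma_{j-1}<\sigma_j\le t\},\qquad b^t=\sum_{j\in J_t}d_j,\qquad b=\sum_{t=1}^Tb^t.$$

At most $T-1$ indices belong to no block. By Hölder's inequality, their $\lambda_j$ sum to at most $\rho$. Therefore

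$$\mathbb E\|b\|_*\ge AT^{1/p}-T.\tag{4.2}$$

Each block satisfies $\sum_{J_t}\lambda_j^2\le\sum_{J_t}\lambda_j^p\le1$. Given $c\in\mathbb R_+^T$, multiply the differences in $J_t$ by $c_t$ and the remaining ones by 0. Lemma 4.1 provides a random variable $Z_c$ with

$$\Big\|\sum_tc_tb^t\Big\|_*\le A|c|_p+Z_c,\qquad\mathbb EZ_c^2\le|c|_2^2.\tag{4.3}$$

(ii) Choose a random $\bar x\in B$ with $\langle b,\bar x\rangle=\|b\|_*$. Let $c^t$ have coordinate $t$ equal to $1-\beta$ and all others equal to 1. The concavity of $z\mapsto z^{1/p}$ and the inequality $1-(1-\beta)^p\ge p\beta(1-\beta)$ give

$$|c^t|_p=\big(T-1+(1-\beta)^p\big)^{1/p}\le T^{1/p}-\beta(1-\beta)T^{-1/q}.$$

Hence, by (4.3),

$$\beta\langle b^t,\bar x\rangle\ge\|b\|_*-\|b-\beta b^t\|_*\ge\|b\|_*-AT^{1/p}+A\beta(1-\beta)T^{-1/q}-Z_{c^t}.$$

We have $\mathbb E\max_t|Z_{c^t}|\le(\sum_t\mathbb EZ_{c^t}^2)^{1/2}\le T$. Minimizing over $t$, taking expectations and using (4.2), we obtain

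$$\mathbb E\min_t\langle b^t,\bar x\rangle\ge A(1-\beta)T^{-1/q}-2T/\beta.\tag{4.4}$$

(iii) Set $h^t=b^t/\max\{A,\|b^t\|_*\}$. Applying (4.3) to the $t$th coordinate vector $e^t$ gives

$$\|h^t-b^t/A\|_*=\max\{\|b^t\|_*-A,0\}/A\le|Z_{e^t}|/A.$$

Since $\mathbb E\max_t|Z_{e^t}|\le\sqrt T\le T/\beta$, (4.4) implies (4.1b).

Finally, $|\langle h^t,x\rangle|\le|\langle b^t,x\rangle|/A$. Conditionally on the history before block $t$, the number $\langle b^t,x\rangle$ is a sum of martingale differences bounded by $\lambda_j$, with $\sum_{J_t}\lambda_j^2\le1$. The Azuma–Hoeffding inequality gives (4.1a). □

We now insert these vectors into the piecewise linear objective of Nemirovskii [NYu83, Nem94], following the usual argument for randomized methods (cf. [DiG20]). The proof allows calls to be made in batches.

**Theorem 4.3.** *Let $k,M\ge1$, $T=k+1$ and $0<\gamma<1$. Suppose that*

$$A_q\ge48\gamma^{-2}T^{3/2}\sqrt{\ln(2MT)}.\tag{4.5}$$

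*Then every randomized method for (1.1) on $B$ that uses $k$ rounds of at most $M$ simultaneous calls has expected error at least $(1-\gamma)T^{-1/q}$ on some instance.*

**Proof.** Take the vectors of Lemma 4.2 with $\beta=\gamma/4$. Put $r=\gamma T^{-3/2}/8$ and

$$\phi_t(x)=\max_{s=1:t}\{\langle h^s,x\rangle-2rs\},\qquad f=\phi_T.$$

The oracle returns the slope of the first active piece. Since $f$ is independent of the method's random choices, it suffices to bound the mean error of a deterministic method.

Consider a fictitious run in which round $t$ is answered using $\phi_t$, the method being extended arbitrarily to inconsistent answers. Regard its output as the only point of round $T$. The points of round $t$ are then determined by $h^1,\dots,h^{t-1}$. Let $\mathcal E$ be the event that $|\langle h^s,x\rangle|<r$ for every $t$, every point $x$ of round $t$, and every $s\ge t$. By (4.1a),

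$$\mathbb P(\mathcal E^c)\le2MT^2e^{-A^2r^2/2}.$$

On $\mathcal E$, a point $x$ of round $t$ satisfies, for all $s>t$,

$$\langle h^s,x\rangle-2rs<-r-2rt<\langle h^t,x\rangle-2rt.$$

Thus $f=\phi_t$ near $x$. By induction on $t$, the true and fictitious runs coincide on $\mathcal E$, and there the output satisfies $f(\hat x)\ge-r-2rT$. In any case $f(\hat x)\ge-1-2r$. By the symmetry of $B$,

$$f^*\le-\max_{x\in B}\min_t\langle h^t,x\rangle-2r.$$

Together with (4.1b), these bounds yield

$$\mathbb E[f(\hat x)-f^*]\ge(1-\gamma/4)T^{-1/q}-\frac{12T}{\gamma A}-2rT-\mathbb P(\mathcal E^c).$$

Each of the last three terms is at most $\gamma T^{-1/2}/4\le\gamma T^{-1/q}/4$. For the first two, this follows from (4.5) and the choice of $r$. For the third, it follows from

$$A^2r^2/2\ge18\gamma^{-2}\ln(2MT)\ge\ln(8MT^{5/2}/\gamma).\qquad\square$$

## 5 From minimization to variational inequalities

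We continue to assume $S=B$ and eliminate $A_q$ between the two estimates.

**Theorem 5.1.** *The implication (1.5) holds for every norm, and Algorithm 2.2 attains the bound on its right side.*

**Proof.** By hypothesis and Theorem 4.3, (4.5) fails for $M=1$. Since $\ln(2T)\le T$, we get $A_q\le48\gamma^{-2}(k+1)^2$. Apply Theorem 3.2. □

A rate with an arbitrary leading constant transfers with a subpolynomial loss.

**Corollary 5.2.** *If $K\ge1$ and $e_{\rm ran}(k)\le Kk^{-1/q}$ for all $k\ge1$, then*

$$e_{\rm cut}(n+1)\le651\,n^{-1/q}\exp\sqrt{8\ln(4K)\ln n}\quad\forall n\ge2.$$

**Proof.** Let $\alpha=(2\ln(4K)/\ln n)^{1/2}$. Then $(4K)^{2/\alpha}=n^\alpha$, and the asserted bound equals $651n^{2\alpha-1/q}$. If $\alpha\ge1/q$, it exceeds 1, and one call at the origin suffices.

Otherwise, put $1/q'=1/q-\alpha$ and $T=\lceil(4K)^{1/\alpha}\rceil$. Since $(4K)^{1/\alpha}\ge16$, we have $T^2\le(17/16)^2n^\alpha$. Also,

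$$e_{\rm ran}(T-1)\le\sqrt2KT^{-\alpha}T^{-1/q'}<T^{-1/q'}/2.$$

Use (1.5) with $q'$ in place of $q$, $k=T-1$ and $\gamma=1/2$. □

To bound $e_{\rm vi}$ from below, we need an elementary comparison of the two error measures.

**Lemma 5.3.** *If $e_{\rm vi}(k)<\epsilon\le2$, then $e_{\min}(k)\le\epsilon(1+\ln(2/\epsilon))$.*

**Proof.** Solve (1.2) for $\Psi=g_f$, obtaining $\hat x$ with error at most $\epsilon$. Let $x^*$ solve (1.1) and $x_t=\hat x+t(x^*-\hat x)$. Then

$$f(\hat x)-f^*=\int_0^1\langle g_f(x_t),\hat x-x^*\rangle\,dt\le\int_0^1\min\{2,\epsilon/t\}\,dt.\qquad\square$$

Now let $\mathcal N$ be a class of finite-dimensional normed spaces. Replace each of the four errors by its supremum over $\mathcal N$, and set

$$q^*=\inf\{q\ge2:\sup\nolimits_{\mathcal N}A_q<\infty\},\qquad\inf\emptyset=\infty.$$

**Theorem 5.4.** *If the dimensions in $\mathcal N$ are unbounded, then (1.6) holds. Its first inequality holds for every $k\ge1$.*

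**Proof.** The upper bound follows from Theorem 3.2 for $q>q^*$, or from one call at the origin if $q^*=\infty$. If $q^*>2$, Theorem 4.3 applies to some member of $\mathcal N$ for each $q\in[2,q^*)$ and each $\gamma$. Letting $\gamma\downarrow0$ and $q\uparrow q^*$ gives the lower bound.

For $q^*=2$ we use Dvoretzky's theorem [Dvo61] in the standard way. For any $m\ge1$ and $0<\beta<1$, the dual of some member of $\mathcal N$ contains vectors $u_1,\dots,u_{Tm}$ such that

$$(1-\beta)|c|_2\le\Big\|\sum_jc_ju_j\Big\|_*\le|c|_2\quad\forall c\in\mathbb R^{Tm}.$$

Split them into $T$ groups of size $m$. Let $h^t$ be $m^{-1/2}$ times the sum of group $t$ with independent random signs. Since $\sum_j\langle u_j,x\rangle^2\le1$ on $B$, Hoeffding's inequality gives (4.1a) with $A=\sqrt m$. Every convex combination of the $h^t$ has norm at least $(1-\beta)T^{-1/2}$, so the minimax theorem gives (4.1b) with $q=2$. The proof of Theorem 4.3 therefore applies for large $m$.

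The assertion about $e_{\rm vi}$ follows from (1.4) and Lemma 5.3. □

The constant 1 in the lower bound cannot be increased. Equality holds for Euclidean spaces [DrT16] and whenever $q^*=\infty$.

If $\mathcal N$ consists of the finite-dimensional quotients of an infinite-dimensional Banach space $X$, our hard objectives lift to the unit ball of $X$. By [Pis75], $q^*$ is then the infimum of those $q$ for which $X$ has an equivalent norm with modulus of convexity of power type $q$. In particular, *if $X$ has no equivalent uniformly convex norm, no method with a bounded number of calls has a smaller worst-case error than the method that returns the origin.*

For example, let $Y$ be James's nonreflexive space of Rademacher type 2 [Jam78], and let $\mathcal N$ consist of the duals of its finite-dimensional subspaces. Type 2 bounds the fat-shattering dimension at scale $\epsilon$ by $O(\epsilon^{-2})$ throughout $\mathcal N$. Nonreflexivity gives $q^*=\infty$, and hence $e_{\rm ran}(k)=1$ for all $k$. So the complexity of (1.1) admits no upper bound in terms of the accuracy and the fat-shattering dimensions alone.

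## 6 General feasible sets

Let $S$ now be arbitrary. We shall run a minimization method on an objective built, as the run proceeds, from aggregates of the received cuts. An objective is also simulated in [KMJ24], but there the answers are assumed close to those of a convex function. Ours are arbitrary, and aggregation has to supply the consistency.

Write $\hat f$ for the maximum of all cuts received so far.

**Lemma 6.1.** *Let $k\ge1$, $0<\eta\le D$, and $y^1,\dots,y^t\in S$ with $t\le k+1$. With at most $m=\lceil5k\ln(2D/\eta)\rceil$ calls, one can find $h\in B_*$ such that*

$$\langle h,y^s-y^t\rangle\le\eta/2\quad\text{for }s=1{:}t,\tag{6.1a}$$

$$2\langle h,x-y^t\rangle\le\hat f(x)+\eta\quad\forall x\in S.\tag{6.1b}$$

**Proof.** (i) We first extend the oracle to any $w\in\mathbb R^N$. Call it at a point $\pi\in S$ nearest to $w$, obtaining $g$. Let $v\in B_*$ be a subgradient at $w$ of the distance to $S$. For $x\in S$ we have $\langle v,x-w\rangle\le-\|w-\pi\|$, and hence

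$$\langle g+v,x-w\rangle\le\langle g,x-\pi\rangle\le\hat f(x).$$

One call thus yields an affine function that vanishes at $w$, has slope in $2B_*$, and minorizes $\hat f$ on $S$.

(ii) Let $R=2D/\eta$ and $Q=\operatorname{co}\{y^t+R(y^t-y^s):s=1{:}t\}$. This set contains $y^t$, has diameter at most $RD$, and has dimension $d\le k$.

Apply the centre-of-gravity method in the affine hull of $Q$. That is, for $i=1{:}m$, obtain an affine function $a^i$ from (i) at the centroid of $\{w\in Q:a^j(w)\le0,\ j<i\}$. If some $a^i$ is constant on $Q$, it vanishes there, and we stop with $a=a^i$.

Otherwise, by Grünbaum's inequality [Gru60], each cut retains at most a fraction $1-1/e$ of the volume. For $\theta=(\eta/(2D))^2$ we have $(1-1/e)^m<\theta^d$. Hence, for every $w\in Q$, some $a^i$ is positive at a point of $w+\theta(Q-w)$, and so $a^i(w)\ge-2\theta RD=-\eta$. By the minimax theorem, some convex combination $a$ of the $a^i$ is at least $-\eta$ on $Q$.

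(iii) In either case $a\ge-\eta$ on $Q$, and $a\le\hat f\le D$ on $S$. Evaluating $a$ at $y^t+R(y^t-y^s)$ gives

$$a(y^s)-a(y^t)\le(a(y^t)+\eta)/R\le\eta.$$

Also $a(x)-a(y^t)\le\hat f(x)+\eta$ on $S$. Take $h=\nabla a/2$. □

**Theorem 6.2.** *For every norm and every $S$, if $k\ge1$ and $e_{\min}(k)<\epsilon\le D$, then*

$$e_{\rm vi}(n)\le e_{\rm cut}(n)\le3\epsilon\quad\text{for}\quad n=(k+1)\big\lceil5k\ln\big(4(k+1)D/\epsilon\big)\big\rceil.$$

**Proof.** Fix a deterministic method for (1.1) with $k$ calls and error at most $\epsilon$. Put $\eta=\epsilon/(2k+2)$. When the method proposes $y^t$, obtain $h^t$ from Lemma 6.1 and define

$$\ell_t=\langle h^t,\cdot-y^t\rangle-t\eta.$$

Answer with the value and the first active slope of $\max_{s=1:t}\ell_s$ at $y^t$. Construct $\ell_{k+1}$ in the same way at the output $y^{k+1}$.

For $t>s$, (6.1a) gives $\ell_t(y^s)\le\eta/2-t\eta<\ell_s(y^s)$. All answers are therefore correct for the 1-Lipschitz convex function $f=\max_{t=1:k+1}\ell_t$. Consequently

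$$\min_Sf\ge f(y^{k+1})-\epsilon\ge-(k+1)\eta-\epsilon=-3\epsilon/2.$$

By (6.1b), the final $\hat f$ satisfies $\hat f\ge2f$ on $S$. The gap is thus at most $3\epsilon$, and at most $n$ calls have been made. □

## 7 Conclusions

On unit balls, the agreement between the efficiency estimates of [Kiw92] is not a Euclidean accident. In every class of norms of unbounded dimension, a deterministic method that stores two cuts and accepts arbitrary bounded vectors has the same rate exponent as the best randomized method for convex minimization. On arbitrary feasible sets, variational inequalities are at most quadratically harder than deterministic minimization, up to a logarithm and a factor 3 in accuracy.

Two quantitative questions remain. We do not know whether the subpolynomial factor in Corollary 5.2 can be removed, or whether the square in Theorem 6.2 is ever necessary.
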